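\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{result}{Result}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Necessary and Sufficient Conditions for Functional Limit Theorems under Conditional Poisson Sampling Proportional to Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the functional central limit theorems of Pasquazzi for conditional Poisson sampling proportional to size can be improved. It considers countable function classes with an integrable envelope $F$, a limiting sampling fraction in $(0,1)$, and norming constants $a_N$ which are either $\sqrt N$, or of larger order and regularly varying with index below one. On the units with inclusion probabilities close to one, and only there, the class is assumed to be Donsker with square integrable envelope. In this setting the Horvitz-Thompson empirical process converges to a tight limit if and only if an associated sum of i.i.d.\ terms does. Conditionally on the population it converges in probability if and only if in addition $NP\{F>a_N\}\to0$, and almost surely if and only if in addition $\sum_NP\{F>a_N\}<\infty$. These two conditions do not involve the size variable. For the H\'ajek process, indexed by a nondegenerate Donsker class with square integrable envelope, the gap between the two kinds of conditional convergence is exactly an iterated logarithm condition on the size variable.
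\end{abstract}

\section{Introduction}

Pasquazzi \cite{P}, extending work of Bertail, Chautru and Cl\'emen\c con \cite{BCC}, has proved functional central limit theorems for conditional Poisson sampling designs (henceforth CPS designs). A distinctive feature of these theorems, and of their counterparts for Poisson sampling in \cite{P2}, is that the inclusion probabilities may be proportional to a size variable $w$ which comes arbitrarily close to zero. Let $\pi$ denote the limiting inclusion probability of a unit. Theorems 8--10 in \cite{P} require the function class $\cF$ to satisfy the uniform entropy condition with an envelope such that $E(F/\pi)^2<\infty$. These hypotheses serve for three kinds of weak convergence: unconditional, conditional in probability and conditional almost surely. Arbitrary Donsker classes have been treated by Han and Wellner \cite{HW}, whose argument has been corrected by Popov \cite{Popov}, but only for inclusion probabilities bounded away from zero. A lower bound of this kind is also assumed in \cite{BLR} and \cite{CM}. The conditions in all these limit theorems are sufficient ones.

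The present paper gives necessary and sufficient conditions for each of the three kinds of convergence, without any moment assumption on $w$ or $1/w$. The standing assumptions are those mentioned in the abstract, and they are stated precisely in Section \ref{notation}. For the usual norming $\sqrt N$, Theorem \ref{main} says that unconditional convergence and conditional convergence in probability hold if and only if $\cF/\pi$ is a Donsker class under the law of a sampled unit. Almost sure convergence holds if and only if moreover $EF^2<\infty$. Thus, given the Donsker property, the weight $\pi^{-2}$ in the envelope condition can be removed altogether, and examples show that it cannot be replaced by any positive power of $\pi$. The theorem also covers larger norming constants. For instance, with exponentially distributed sizes and an independent continuous study variable, the estimated distribution function has a Brownian limit at rate $\sqrt{N/\log N}$ for almost every population. For the H\'ajek process, indexed by a nondegenerate Donsker class with $EF^2<\infty$, a different obstruction appears. Conditional convergence in probability can be strengthened to almost sure convergence if and only if
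\[P\{w\le t\}\sqrt{\log\log(1/t)}\to0\quad\text{as }t\downarrow0.\]

The closest earlier characterizations concern weights which do not depend on the data. They are the almost sure multiplier central limit theorem of Ledoux, Talagrand and Zinn (Theorem 10.14 in \cite{LT}) and the bootstrap theorems of Gin\'e and Zinn \cite{GZ89,GZ90}, and they are the model for Theorem \ref{main}. For the ordinary bootstrap, almost sure convergence forces a finite variance \cite{GZ89} and stable data lead to random limits \cite{Athreya}. Here stable laws do occur as almost sure limits, somewhat as for the bootstrap with a small resample size \cite{AG}. Unconditional stable limits for a single inverse probability weighted mean of i.i.d.\ observations are known; see Ma and Wang \cite{MW} and the references therein.

The plan of the paper is the following. Section \ref{notation} fixes the notation and the assumptions. Section \ref{iid} contains three lemmas about independent random elements, and Section \ref{cps} compares CPS designs with Poisson sampling designs. The main theorem is derived in Section \ref{mainsec}. Section \ref{hajek} deals with the H\'ajek process and Section \ref{examples} gives the examples.

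\section{Notation and Definitions}\label{notation}

Let $Z_i:=(Y_i,X_i)$, $i=1,2,\dots$, be i.i.d.\ pairs of a study variable and an auxiliary variable, and write $Pf:=Ef(Z_1)$. The population of size $N$ consists of the units in $[N]:=\{1,\dots,N\}$. Probability and expectation with the population kept fixed will be denoted by $P_d$ and $E_d$. The sample size is assumed to satisfy
\begin{itemize}
\item[\textbf{B0})] $n_N\in[N]$ is a measurable function of $X_1,\dots,X_N$, and $n_N/N\to\alpha\in(0,1)$ almost surely.
\end{itemize}
Given a measurable function $w>0$, put $\pi_{i,N}:=\min\{\lambda_Nw(X_i),1\}$, with $\lambda_N$ the smallest number such that $\sum_i\pi_{i,N}=n_N$. The sample inclusion indicators $S_{1,N},\dots,S_{N,N}$ follow the CPS design with these inclusion probabilities. In other words, they are distributed as independent Bernoulli variables with parameters $p_{i,N}$ conditioned on having sum $n_N$, where the canonical parameters $p_{i,N}$ are such that $\sum_ip_{i,N}=n_N$ and $E_dS_{i,N}=\pi_{i,N}$. For existence and measurability see Section 4 and Lemma 1 in \cite{P}.

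Let $\lambda$ solve $E\min\{\lambda w(X_1),1\}=\alpha$, and put $\pi:=\min\{\lambda w,1\}$ and $\pi_i:=\pi(X_i)$. (The function $w_\theta$ of \cite{P} is a constant multiple of $\pi$.) Monotonicity in $\lambda$ and the strong law of large numbers give
\begin{equation}\label{ratio}
\lambda_N\to\lambda\quad\text{and}\quad\max_{i\le N}|\pi_{i,N}/\pi_i-1|\to0\quad\text{almost surely.}
\end{equation}
The limiting law $Q$ of a sampled unit is defined by $Qf:=P(\pi f)/\alpha$.

Throughout, $\cF$ is a \emph{countable} class of measurable real functions of $(y,x)$, and $F:=\sup_{f\in\cF}|f|$. The remaining standing assumptions are:
\begin{itemize}
\item[\textbf{F0})] $F$ is finite and $PF<\infty$;
\item[\textbf{T})] for some $\kappa\in(0,1)$ the class $\{fI(\pi>1-\kappa):f\in\cF\}$ is $P$-Donsker and $P[F^2I(\pi>1-\kappa)]<\infty$;
\item[\textbf{N0})] either $a_N=\sqrt N$, or $a_N$ is positive, nondecreasing, regularly varying with index $\gamma\in[1/2,1)$, and $a_N/\sqrt N\to\infty$.
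\end{itemize}
F0 and T follow from the hypotheses of \cite{P}, and T is void if $\pi$ is bounded away from one. A restriction like T is needed for converse statements, because units which are selected with certainty leave no trace in the estimation error. N0 covers the norming constants for attraction to stable laws with index in $(1,2]$. Vanishing sampling fractions and the index $\gamma=1$ are not treated.

Let $B_i\in\{0,1\}$ be such that the pairs $(Z_i,B_i)$ are i.i.d.\ and $P\{B_i=1\mid Z_i\}=\pi_i$. The \textbf{Horvitz-Thompson empirical process} (henceforth \textbf{HTEP}) and its i.i.d.\ counterpart are
\[\bH_Nf:=\frac1{a_N}\sum_{i=1}^N\Big(\frac{S_{i,N}}{\pi_{i,N}}-1\Big)f(Z_i),\qquad \bW_Nf:=\frac1{a_N}\sum_{i=1}^N\Big(\frac{B_i}{\pi_i}-1\Big)f(Z_i).\]
When $a_N=\sqrt N$ the HTEP will also be denoted by $\bG_N'$, as in \cite{P}.

A limit will always be a tight Borel measurable element $\bH$ of $l^\infty(\cF)$ whose law does not depend on the population. Besides unconditional weak convergence, the paper considers \textbf{conditional weak convergence in outer probability} (\textbf{opCWC}) and \textbf{outer almost sure conditional weak convergence} (\textbf{oasCWC}). They mean that
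\[\beta_N:=\sup_h|E_dh(\bH_N)-Eh(\bH)|\to0\]
in outer probability and outer almost surely, respectively, where $h$ ranges over the $1$-Lipschitz functions from $l^\infty(\cF)$ to $[0,1]$.

For a finite partition $\cP$ of $\cF$, let $\|z\|_\cP$ be the supremum of $|z(f)-z(g)|$ over all $f,g$ in a common cell. The symbol $\|\cdot\|$ stands for the supremum norm $\|\cdot\|_\cF$ or for any of these seminorms. Three standard facts will be used.
\begin{itemize}
\item[\textbf{W1})] Unconditional convergence is equivalent to convergence of the marginals together with asymptotic tightness. The latter holds if and only if $\|\bH_N\|_\cF$ is bounded in probability and $\inf_\cP\limsup_NP\{\|\bH_N\|_\cP>t\}=0$ for every $t>0$ (Theorems 1.5.4 and 1.5.6 in \cite{vdVW}).
\item[\textbf{W2})] opCWC implies unconditional convergence to the same limit. Indeed, $\cF$ is countable, so the seminorms in W1 are measurable and one may integrate over the population.
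\item[\textbf{W3})] If $\beta_{N,\cP}$ is the analogue of $\beta_N$ for a set of representatives of the cells of $\cP$, then
\[\beta_N\le E_d\|\bH_N\|_\cP+\beta_{N,\cP}+E\min\{\|\bH\|_\cP,1\}.\]
The right side is measurable. Moreover, $\beta_{N,\cP}\to0$ in probability (almost surely) if $E_de^{\ii\bH_Ng}\to Ee^{\ii\bH g}$ in probability (almost surely) for every $g$ in the linear span of $\cF$. This follows from Fubini's theorem and L\'evy's continuity theorem; see Theorem 3 in \cite{P}.
\end{itemize}

Finally, let $\varepsilon_1,\varepsilon_2,\dots$ be Rademacher variables independent of everything else. For vectors $v_i\in l^\infty(\cF)$ and a finite set $A$ put $r_v(A):=E_\varepsilon\|\sum_{i\in A}\varepsilon_iv_i\|$. This set function is nondecreasing and subadditive. With $U_i:=(f(Z_i))_{f\in\cF}$, $V_i:=U_i/\pi_i$ and $F_i:=F(Z_i)$, define
\[\phi(I):=E_d\,r_V(\{i\in I:B_i=1\}),\qquad M:=\limsup_{N\to\infty}E\phi([N])/a_N.\]
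A subscript $\cF$ or $\cP$ will indicate the seminorm when necessary. The function $\phi$ is nondecreasing and subadditive, $\phi(I)$ depends only on $(Z_i)_{i\in I}$, and
\begin{equation}\label{single}
\phi(\{i\})=\pi_i\|V_i\|=\|U_i\|\le2F_i.
\end{equation}
The cancellation of $\pi_i$ in (\ref{single}) is the reason why the envelope conditions below carry no weight. The letter $C$ denotes constants which may change from line to line.

\section{Three lemmas about independent random elements}\label{iid}

Condition N0 is assumed throughout this section.

\begin{lem}\label{tail}
Let $\xi\ge0$ be a random variable and $\tau_N:=NE\min\{(\xi/a_N)^3,\xi/a_N\}$. Then
\begin{itemize}
\item[(i)] $\limsup\tau_N\le C\limsup NP\{\xi>a_N\}$, with $C$ depending only on $\{a_N\}$;
\item[(ii)] $\sum_NP\{\xi>a_N\}<\infty$ implies $\sum_k\tau_{\lfloor\rho^k\rfloor}<\infty$ for every $\rho>1$.
\end{itemize}
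\end{lem}

\begin{proof}
Fix $1/3<\gamma_1<\gamma<\gamma_2<1$. By regular variation,
\[C^{-1}(N'/N)^{\gamma_1}\le a_{N'}/a_N\le C(N'/N)^{\gamma_2}\quad\text{for }N\le N'.\]
Put $m_j:=2^jP\{\xi>a_{2^j}\}$ and $c:=\min\{3\gamma_1-1,1-\gamma_2\}$. Splitting the range of $\xi$ at the points $a_{2^j}$ gives
\[\tau_{2^k}\le C2^{-ck}+C\sum_{j\ge0}2^{-c|j-k|}m_j.\]
Also $\tau_N\le2\tau_{2^k}$ for $2^k\le N<2^{k+1}$. This proves (i). It proves (ii) as well, since the hypothesis of (ii) is equivalent to $\sum_jm_j<\infty$.
\end{proof}

Note that $NP\{\xi>\epsilon a_N\}\le\epsilon^{-3}\tau_N$ for $0<\epsilon\le1$. Consequently, neither $NP\{\xi>a_N\}\to0$ nor $\sum_NP\{\xi>a_N\}<\infty$ is affected when $\xi$ is multiplied by a positive constant.

\begin{lem}\label{HJ}
Let $\widetilde V_1,\widetilde V_2,\dots$ be i.i.d.\ processes indexed by $\cF$ with $E\|\widetilde V_1\|_\cF<\infty$, and put $\eta_j:=\widetilde V_{2j}-\widetilde V_{2j-1}$. If $t>0$ and $P\{\|\sum_{j\le m}\eta_j\|>ta_m\}\le1/24$ for all large $m$, then
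\[\limsup_{m\to\infty}\frac1{a_m}E\Big\|\sum_{j\le m}\varepsilon_j\widetilde V_j\Big\|\le Ct+\|E\widetilde V_1\|,\]
where $C$ depends only on $\{a_N\}$.
\end{lem}

\begin{proof}
For large $m$, L\'evy's inequality gives $P\{\max_{j\le m}\|\eta_j\|>ta_m\}\le1/12$, and hence $mP\{\|\eta_1\|>ta_m\}\le1$. Lemma \ref{tail} with $\xi=\|\eta_1\|/t$ yields $E\max_{j\le m}\|\eta_j\|\le ta_m(1+\tau_m)\le Cta_m$. By the Hoffmann-J{\o}rgensen inequality (Proposition 6.8 in \cite{LT}),
\[E\Big\|\sum_{j\le m}\eta_j\Big\|\le6E\max_{j\le m}\|\eta_j\|+6ta_m\le Cta_m.\]
By Jensen's inequality the left side is at least $E\|\sum_{j\le m}\varepsilon_j(\widetilde V_j-E\widetilde V_1)\|$. It remains to use $E|\sum_{j\le m}\varepsilon_j|\le\sqrt m$.
\end{proof}

\begin{rem}\label{donsker}
A countable class with integrable envelope is Donsker if and only if $\limsup_mm^{-1/2}E\|\sum_{j\le m}\varepsilon_j\widetilde V_j\|$, with $\widetilde V_j$ the vector of function values at the $j$th observation, is finite for the supremum norm and arbitrarily small for suitable partitions. This criterion is well known (cf.\ Lemma 2.3.11 in \cite{vdVW}). Necessity follows from Lemma \ref{HJ}. For sufficiency, symmetrization gives tightness, while Khintchine's inequality, the strong law and Fatou's lemma give finite second moments.
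\end{rem}

The next lemma plays the role of the inequality behind Theorem 10.14 in \cite{LT}. Its proof combines the self-bounding property of Rademacher averages (see Chapter 3 in \cite{BLM}) with the stopping argument of Hoffmann-J{\o}rgensen.

\begin{lem}\label{asbound}
If $\sum_NP\{F>a_N\}<\infty$, then $\limsup_N\phi([N])/a_N\le4M$ almost surely.
\end{lem}

\begin{proof}
Assume $M<\infty$, fix $\epsilon\in(0,1)$, and let $\tau_N$ correspond to $\xi=F_1$. Consider large $N=2^k$ and put $\phi'(I):=\phi(\{i\in I:F_i\le\epsilon a_N\})$. By Lemma \ref{tail} and the Borel-Cantelli lemma, almost surely $\phi'([N])=\phi([N])$ for all large $k$.

Let $\delta_i:=\phi'([N])-\phi'([N]\setminus\{i\})$. By (\ref{single}), $0\le\delta_i\le2F_iI(F_i\le a_N)$. The sums which omit one of $N$ terms add up to $N-1$ times the full sum, so the triangle inequality gives $\sum_i\delta_i\le\phi'([N])$. The Efron-Stein and Cauchy-Schwarz inequalities therefore yield
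\[(\Var\phi'([N]))^2\le\Big(E\sum_i\delta_i^2\Big)^2\le E\sum_i\delta_i\cdot E\sum_i\delta_i^3\le8(M+\epsilon)a_N^4\tau_N.\]
With $s:=(M+2\epsilon)a_N$, Chebyshev's inequality now gives
\[P\{\phi'([N])>s\}^2\le8(M+\epsilon)\epsilon^{-4}\tau_N.\]
If $j$ is the first index with $\phi'([j])>s$, then $\phi'([N])\le s+2\epsilon a_N+\phi'([N]\setminus[j])$. For fixed $j$ the last term is independent of $Z_1,\dots,Z_j$ and does not exceed $\phi'([N])$. Summing over $j$ shows that
\[P\{\phi'([N])>2s+2\epsilon a_N\}\le P\{\phi'([N])>s\}^2.\]
This is summable along $N=2^k$, so $\limsup_k\phi([2^k])/a_{2^k}\le2M+6\epsilon$ almost surely. The claim follows because $\phi$ is nondecreasing and $a_{2N}/a_N\to2^\gamma<2$.
\end{proof}

\section{Comparison of CPS designs with Poisson sampling designs}\label{cps}

Three published results will be needed. The first two are due to H\'ajek \cite{Hajek} and are reviewed in Section 4 of \cite{P}. The second is a special case of his Theorem 7.1. The third is Platonov's local limit theorem (see \cite{Pitman}).

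\begin{result}\label{R1}
For a sequence of CPS designs, $\sum_i\pi_{i,N}(1-\pi_{i,N})\to\infty$ if and only if $d_N:=\sum_ip_{i,N}(1-p_{i,N})\to\infty$.
\end{result}

\begin{result}\label{R2}
Let $v_{i,N}$ be uniformly bounded real numbers such that
\[N^{-1}\min_c\sum_ip_{i,N}(1-p_{i,N})(v_{i,N}-c)^2\to\sigma^2>0.\]
Then $N^{-1/2}\sum_i(S_{i,N}-p_{i,N})v_{i,N}$ converges in law to the zero-mean normal distribution with variance $\sigma^2$.
\end{result}

\begin{result}\label{R3}
If a sum $K$ of independent Bernoulli variables has mean $\mu$ and variance $d>0$, then $|\sqrt d\,P\{K=k\}-\varphi((k-\mu)/\sqrt d)|\le C/\sqrt d$ for every integer $k$. Here $\varphi$ is the standard normal density and $C$ is an absolute constant.
\end{result}

Let $r_v^\circ(A)$ be the maximum of $E_\varepsilon\|\sum_j\varepsilon_j(v_{k_j}-v_{l_j})\|$ over all systems of disjoint pairs $\{k_j,l_j\}\subset A$. It is nondecreasing in $A$, it is at most $2r_v(A)$, and it is unchanged by a common translation of the $v_i$. The following lemma is a two-sided symmetrization inequality. Its proof rests on a comparison between balanced and independent signs of the kind studied in \cite{TZB}.

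\begin{lem}[Symmetrization]\label{sym}
Let $S,S'\subset[N]$ be independent samples from the same CPS design, and let $T:=\sum_i(S_{i,N}-\pi_{i,N})v_i$. Then
\begin{itemize}
\item[(i)] $E_d\|T\|\le2E_d\,r_v(S)$;
\item[(ii)] $E_dT^2\le2\sum_i\pi_{i,N}(1-\pi_{i,N})(v_i-c)^2$ for real $v_i$ and every real $c$;
\item[(iii)] $P_d\{r_v^\circ(S\triangle S')>24t\}\le576P_d\{\|T\|>t\}$ for every $t>0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $T'$ correspond to $S'$, and put $D:=S\triangle S'$ and $m:=|D|/2$. The probability of a pair of samples depends only on $S\cap S'$ and $D$. Given $D$, the set $S\setminus S'$ is therefore a uniformly chosen half of $D$. It follows that, given $D$, the difference $T-T'$ has the law of
\[\Theta:=\sum_{j=1}^m\varepsilon_j(v_{k_j}-v_{l_j}),\]
where $(k_1,\dots,k_m,l_1,\dots,l_m)$ is a uniformly random ordering of $D$. Hence $E_d\|T\|\le E_d\|T-T'\|\le2E_d\,r_v(S\setminus S')$, which gives (i). In the real case $2E_dT^2=E_d\Theta^2\le2E_d\sum_{i\in D}(v_i-c)^2$, which gives (ii).

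For (iii), fix $D\ne\emptyset$ and take expectations given $D$. Let $u_i$ be $v_i$ minus the average of $v$ over $D$, and put $R:=r_u(D)$ and $K:=\{k_1,\dots,k_m\}$. Since $\sum_Du_i=0$, the vector $2\sum_Ku_i$ has the law of $\Theta$. Given the $k_j$ and the signs, each $u_{l_j}$ has mean $-m^{-1}\sum_Ku_i$. Jensen's inequality and subadditivity of $r_u$ thus yield
\[E\|\Theta\|\ge Er_u(K)-E\Big\|\sum_Ku_i\Big\|\ge\frac R2-\frac12E\|\Theta\|,\]
so that $E\|\Theta\|\ge R/3$. The $L_2$ norm of a vector-valued Rademacher sum is at most $\sqrt2$ times its $L_1$ norm \cite{LO}, whence $E\|\Theta\|^2\le8R^2$. If $r_v^\circ(D)>24t$, then $R>12t$, and the Paley-Zygmund inequality gives
\[P\{\|\Theta\|>2t\}\ge P\{\|\Theta\|\ge\tfrac12E\|\Theta\|\}\ge1/288.\]
Now average over $D$ and use $P_d\{\|T-T'\|>2t\}\le2P_d\{\|T\|>t\}$.
\end{proof}

In the next lemma $P^p$ refers to Poisson sampling with the parameters $p_{i,N}$. A \emph{half} of the population is either $\{i\le N/2\}$ or its complement in $[N]$. The proof uses the standard device of computing the density of part of a conditioned sequence from a local limit theorem.

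\begin{lem}\label{density}
Under B0 the following statements hold for almost every sequence $Z_1,Z_2,\dots$.
\begin{itemize}
\item[(i)] $\max_i|\pi_{i,N}/p_{i,N}-1|=O(N^{-1/2})$.
\item[(ii)] For large $N$, every event $A$ which depends on the sample only through one half satisfies $P_d(A)\le2P^p(A)$. Every event $A$ which depends on two independent samples only through the first half satisfies $P^p(A)\le C_0P_d(A)+1/100$, with an absolute constant $C_0\ge1$.
\item[(iii)] If $J_N\subset[N]$ and $|J_N|=o(N)$, the total variation distance between the laws of $S\cap J_N$ under $P_d$ and $P^p$ goes to zero.
\end{itemize}
\end{lem}

\begin{proof}
Since $P[\pi(1-\pi)]>0$, (\ref{ratio}) and Result \ref{R1} give $d_N\to\infty$. Let $K_I$ be the number of sampled units in $I$, and let $\mu_I$ and $d_I$ be its mean and variance under $P^p$. The ratio $\pi_{i,N}/p_{i,N}$ equals $P^p\{K_{[N]\setminus\{i\}}=n_N-1\}/P^p\{K_{[N]}=n_N\}$, which is $1+O(d_N^{-1/2})$ uniformly in $i$ by Result \ref{R3}. Hence $d_N/N\to P[\pi(1-\pi)]$, and (i) follows.

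On $\{K_I=k\}$, the density of the law of $S\cap I$ under $P_d$ with respect to its law under $P^p$ is
\[\frac{P^p\{K_{I^c}=n_N-k\}}{P^p\{K_{[N]}=n_N\}}=\sqrt{\frac{d_N}{d_{I^c}}}\exp\Big\{-\frac{(k-\mu_I)^2}{2d_{I^c}}\Big\}+o(1),\]
uniformly in $k$, provided that $d_{I^c}\ge d_N/3$. For a half, $d_I/d_N\to1/2$. The density is then eventually at most $2$, and it is bounded below by a positive absolute constant on $\{|K_I-\mu_I|\le15\sqrt{d_I}\}$. This event has $P^p$-probability at least $1-1/225$, which proves (ii). For $I=J_N$ one has $d_I/d_N\to0$, so the density tends to one in $P^p$-probability. This proves (iii).
\end{proof}

\section{Necessary and sufficient conditions for CPS designs}\label{mainsec}

In the three lemmas of this section B0, F0, T and N0 are assumed.

\begin{lem}[Asymptotic tightness]\label{tight}
\begin{itemize}
\item[(i)] Almost surely, for all large $N$ and all $I\subset[N]$,
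\[E_d\Big\|\sum_{i\in I}\Big(\frac{S_{i,N}}{\pi_{i,N}}-1\Big)U_i\Big\|\le32\phi(I).\]
\item[(ii)] Each of the sequences $\{\bH_N\}$ and $\{\bW_N\}$ is asymptotically tight if and only if
\begin{itemize}
\item[\textbf{R})] $M_\cF<\infty$ and $\inf_\cP M_\cP=0$.
\end{itemize}
\end{itemize}
\end{lem}

\begin{proof}
(i) For large $N$ one has $\pi_i\le2\pi_{i,N}$ and $p_{i,N}\le2\pi_i$ for all $i$. By Lemma \ref{sym}(i) and the contraction principle, the left side is at most $4E_d\,r_V(S\cap I)$. Splitting the population into halves and applying Lemma \ref{density}(ii) bounds this by $16E^pr_V(S\cap I)$. Now divide the Poisson sample into two parts by fair coin tosses. Each part is a Poisson sample with parameters $p_{i,N}/2\le\pi_i$, so $E^pr_V(S\cap I)\le2\phi(I)$.

(ii) Condition R is sufficient by W1, by part (i), and by the usual symmetrization inequality $E\|\bW_N\|\le2E\phi([N])/a_N$.

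For necessity, the units with $\pi_i\le1-\kappa$ will be considered first. Assume that they have positive probability, since otherwise this step is not needed. Mark the units of the infinite sequence independently, with probabilities $\kappa\pi_iI(\pi_i\le1-\kappa)$, and let $A_N$ be the set of marked units $i\le N/2$. It will be shown that, for every $t>0$,
\begin{equation}\label{lower}
\limsup_NP\{r_V^\circ(A_N)>48ta_N\}\le576C_0\limsup_NP\{\|\bH_N\|>t\}+\frac1{100}.
\end{equation}
Put $v_i:=U_i/\pi_{i,N}$ and $D_0:=\{i\in S\triangle S':i\le N/2,\ \pi_i\le1-\kappa\}$. For large $N$ one has $v_i=(\lambda/\lambda_N)V_i$ on $D_0$, and so $r_V^\circ(D_0)\le2r_v^\circ(S\triangle S')$. Lemmas \ref{sym}(iii) and \ref{density}(ii) give
\[P^p\{r_V^\circ(D_0)>48ta_N\}\le576C_0P_d\{\|\bH_N\|>t\}+1/100.\]
Under $P^p$ the eligible units enter $D_0$ independently with probabilities $2p_{i,N}(1-p_{i,N})$, which eventually exceed $\kappa\pi_i$ for all of them. Thus $D_0$ can be coupled so as to contain $A_N$, and integration over the population gives (\ref{lower}).

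Inequality (\ref{lower}) also holds with $\bW_N$ in place of $\bH_N$. Indeed, let $D$ be the symmetric difference of two Poisson samples with parameters $\pi_i$. Given $D$ and the population, the difference of the two corresponding copies of $a_N\bW_N$ has the law of $\sum_D\varepsilon_iV_i$. The Paley-Zygmund inequality yields $P\{r_V^\circ(D)>8ta_N\}\le16P\{\|\bW_N\|>t\}$, and $D$ can again be coupled so as to contain $A_N$.

Suppose now that $t$ and the seminorm make the right side of (\ref{lower}), for either process, at most $2/100$. The vectors $V_i$ of the successive marked units form an i.i.d.\ sequence $\widetilde V_1,\widetilde V_2,\dots$, with $E\|\widetilde V_1\|_\cF<\infty$ by F0. Choose an integer $L$ such that $P\{|A_{Lm}|\ge2m\}\to1$. On this event $E_\varepsilon\|\sum_{j\le m}\varepsilon_j\eta_j\|\le r_V^\circ(A_{Lm})$, with $\eta_j$ as in Lemma \ref{HJ}. By symmetry and Markov's inequality,
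\[\limsup_mP\Big\{\Big\|\sum_{j\le m}\eta_j\Big\|>4800\,ta_{Lm}\Big\}\le\frac3{100}<\frac1{24}.\]
Since $a_{Lm}\le Ca_m$, Lemma \ref{HJ} applies. There are at most $N$ indices $i\le N$ with $B_i=1$ and $\pi_i\le1-\kappa$, and given these indices the corresponding $V_i$ are i.i.d.\ with the law of $\widetilde V_1$. Treating the units with $\pi_i>1-\kappa$ by the contraction principle, one obtains
\[M\le Ct+\|E\widetilde V_1\|+\frac1{1-\kappa}\limsup_N\frac1{\sqrt N}E\Big\|\sum_{i\le N}\varepsilon_iU_iI(\pi_i>1-\kappa)\Big\|,\]
where $C$ depends neither on $t$ nor on the seminorm.

Under asymptotic tightness this bound is available for $\|\cdot\|_\cF$ with some $t$, and for every $t>0$ with some partition and all of its refinements. The second term is finite, and small for fine partitions, because $E\widetilde V_1$ is a bounded function on $\cF$. The same is true of the third term by T and Remark \ref{donsker}. Hence R holds.
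\end{proof}

The next two lemmas deal with the marginals. In both, $g$ is a fixed element of the linear span of $\cF$, and the constants may depend on $g$. Under R, Khintchine's inequality gives
\begin{equation}\label{khin}
E\Big(\sum_{i\le N}B_ig^2(Z_i)/\pi_i^2\Big)^{1/2}\le Ca_N.
\end{equation}

\begin{lem}[Marginals for $a_N=\sqrt N$]\label{margA}
If $a_N=\sqrt N$ and R holds, then $P(g^2/\pi)<\infty$ and $E_de^{\ii\bH_Ng}\to e^{-\sigma^2(g)/2}$ almost surely, where
\begin{equation}\label{sigma}
\sigma^2(g):=\min_cP\big[\pi(1-\pi)(g/\pi-c)^2\big].
\end{equation}
\end{lem}

\begin{proof}
The first claim follows from (\ref{khin}), the strong law and Fatou's lemma. For the second, consider first any measurable $g$ such that $g/\pi$ is bounded, and put $v_{i,N}:=g(Z_i)/\pi_{i,N}$. Almost surely the quantity displayed in Result \ref{R2} tends to $\sigma^2(g)$, also with $\pi_{i,N}$ in place of $p_{i,N}$. If $\sigma^2(g)=0$, apply Lemma \ref{sym}(ii). Otherwise $\bH_Ng+b_N$ is asymptotically normal with mean zero, where $b_N:=N^{-1/2}\sum_i(\pi_{i,N}-p_{i,N})v_{i,N}$ is bounded by Lemma \ref{density}(i). Since $\bH_Ng$ has design mean zero and bounded design variance, uniform integrability forces $b_N\to0$.

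In general put $g_K:=gI(|g|\le K\pi)$. By Lemma \ref{sym}(ii), almost surely
\[\limsup_NE_d(\bH_Ng-\bH_Ng_K)^2\le2P[(g-g_K)^2/\pi].\]
As $K\to\infty$ this bound goes to zero and $\sigma^2(g_K)\to\sigma^2(g)$.
\end{proof}

The following two conditions on the envelope will be needed:
\begin{itemize}
\item[\textbf{E1})] $NP\{F>a_N\}\to0$;
\item[\textbf{E2})] $\sum_NP\{F>a_N\}<\infty$.
\end{itemize}

\begin{lem}[Marginals for larger norming constants]\label{margB}
Assume R and $a_N/\sqrt N\to\infty$, and put $\Pi_N:=E_de^{\ii\bW_Ng}$. Then
\begin{itemize}
\item[(i)] $E_de^{\ii\bH_Ng}-\Pi_N\to0$ in probability;
\item[(ii)] $E_de^{\ii\bH_Ng}-Ee^{\ii\bW_Ng}\to0$ in probability under E1, and almost surely under E2.
\end{itemize}
\end{lem}

\begin{proof}
Put $x_{i,N}:=g(Z_i)/(\pi_ia_N)$, $\psi(x):=\min\{x^2,|x|\}$ and
\[\chi(p,x):=e^{-\ii px}\{1+p(e^{\ii x}-1)\},\]
so that $\Pi_N=\prod_{i\le N}\chi(\pi_i,x_{i,N})$. The function $\chi$ is the characteristic function of a centered Bernoulli variable, and it satisfies $|\partial_x\chi|\le p\min\{2,|x|\}$ and $|\partial_p\chi|\le4\psi(x)$. Hence
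\begin{equation}\label{chi}
|\chi(p,x)-1|\le2p\psi(x),\qquad|\chi(p',x')-\chi(p,x)|\le C\delta p\psi(x)
\end{equation}
whenever $p,p'\in[0,1]$, $|p'-p|\le\delta p$, $|x'-x|\le\delta|x|$ and $\delta\le1/2$.

Let $\Psi_N:=\sum_{i\le N}\pi_i\psi(x_{i,N})$. It will first be shown that
\begin{equation}\label{Psi}
\sup_NE\Psi_N<\infty.
\end{equation}
Put $y_i:=B_i|x_{i,N}|$, so that $E\Psi_N=NE\psi(y_1)$. By (\ref{khin}), $\sum_i\min\{y_i^2,1\}$ is bounded in probability. Its variance does not exceed its mean, so the mean is bounded. In particular $NP\{y_1>1\}\le C$. The remaining part of $E\Psi_N$ is bounded because
\[NE[y_1I(y_1>1)]\,P\{y_1\le1\}^{N-1}\le E\max_iy_i\le C.\]

(i) Let $K_N:=(a_N/\sqrt N)^{1/2}$ and $J_N:=\{i\le N:|g(Z_i)|>K_N\pi_i\}$. Then $|J_N|=o(N)$ almost surely. By Lemma \ref{sym}(ii), the contribution to $\bH_Ng$ of the units outside $J_N$ has design variance at most $CNK_N^2/a_N^2\to0$. By (\ref{chi}), the product of their factors in $\Pi_N$ tends to one. The contribution of $J_N$ is $\sum_{J_N}(S_{i,N}-\pi_{i,N})x'_{i,N}$, with $x'_{i,N}:=x_{i,N}\pi_i/\pi_{i,N}$. By Lemma \ref{density}(i), centering at $p_{i,N}$ instead changes it by
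\[O\Big(N^{-1/2}a_N^{-1}\sum_{i\le N}|g(Z_i)|\Big)=O(\sqrt N/a_N).\]
By Lemma \ref{density}(iii), therefore, $E_de^{\ii\bH_Ng}=\prod_{J_N}\chi(p_{i,N},x'_{i,N})+o(1)$. All factors have modulus at most one, so (\ref{ratio}), Lemma \ref{density}(i) and (\ref{chi}) give
\begin{equation}\label{merge}
|E_de^{\ii\bH_Ng}-\Pi_N|=o(1+\Psi_N)\quad\text{almost surely.}
\end{equation}
Together with (\ref{Psi}) this proves (i).

(ii) Let $\tau_N$ correspond to $\xi=F_1$, and let $\zeta_i$ stand either for $\chi(\pi_i,x_{i,N})-1$ or for $\pi_i\psi(x_{i,N})$. In both cases $|\zeta_i|\le CF_i/a_N$ and $NE|\zeta_1|\le C$. With $\zeta_i':=\zeta_iI(F_i\le a_N)$ one has $NE|\zeta_1-\zeta_1'|\le C\tau_N$. Moreover, for every fixed $I\subset[N]$,
\[E\Big|\sum_{i\in I}(\zeta_i'-E\zeta_i')\Big|^4\le C\big\{NE|\zeta_1'|^4+(NE|\zeta_1'|^2)^2\big\}\le CNE|\zeta_1'|^3\le C\tau_N,\]
since $|\zeta_1'|\le C$ and $(E|\zeta_1'|^2)^2\le E|\zeta_1'|\,E|\zeta_1'|^3$. Thus, for every $\epsilon>0$,
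\begin{equation}\label{dev}
P\Big\{\Big|\sum_{i\in I}(\zeta_i-E\zeta_i)\Big|>\epsilon\Big\}+P\Big\{\max_{i\le N}F_i>\epsilon a_N\Big\}\le C_\epsilon\tau_N.
\end{equation}
For complex $z$ with $|z|\le1$ one has $|e^{z-1}|\le1$ and $|z-e^{z-1}|\le|z-1|^2$. With the first choice of $\zeta_i$ this gives
\[\Big|\Pi_N-\exp\sum_{i\le N}\zeta_i\Big|\le C\Psi_N\max_{i\le N}\frac{F_i}{a_N},\qquad|E\Pi_N-\exp(NE\zeta_1)|\le\frac CN.\]
The exponential function is $1$-Lipschitz on the left half-plane. Under E1, Lemma \ref{tail} and (\ref{dev}) therefore show that $\Pi_N-E\Pi_N\to0$ in probability. With (i), this is the first claim.

Under E2 the same estimates give $\Pi_{N_k}-E\Pi_{N_k}\to0$ almost surely along $N_k:=\lfloor\rho^k\rfloor$, for each $\rho\in(1,3/2)$. For large $k$ and $N_{k-1}<N\le N_k$ one has $1\le a_{N_k}/a_N\le\rho$. Hence $\Psi_N\le\rho^2\Psi_{N_k}$ and, by (\ref{chi}),
\[|\Pi_N-\Pi_{N_k}|\le C(\rho-1)\Psi_{N_k}+2\sum_{N_{k-1}<i\le N_k}\pi_i\psi(x_{i,N_k}).\]
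By (\ref{Psi}) the expectation of the right side is eventually at most $C(\rho-1)$, and by (\ref{dev}) its deviation from the expectation tends to zero almost surely. Letting $\rho\downarrow1$ along a sequence gives $\Pi_N-E\Pi_N\to0$ almost surely. Likewise $\Psi_N$ is almost surely bounded, and (\ref{merge}) completes the proof.
\end{proof}

\begin{thm}[The three kinds of weak convergence]\label{main}
Let $\cF$ be countable, assume B0, F0, T and N0, and consider the condition
\begin{itemize}
\item[\textbf{DA})] the normed i.i.d.\ sums $\bW_N$ converge weakly in $l^\infty(\cF)$ to a tight limit.
\end{itemize}
Then the HTEP sequence $\{\bH_N\}$
\begin{itemize}
\item[(i)] converges unconditionally to a tight limit if and only if DA holds;
\item[(ii)] satisfies opCWC if and only if DA and E1 hold;
\item[(iii)] satisfies oasCWC if and only if DA and E2 hold.
\end{itemize}
If $a_N/\sqrt N\to\infty$, the limit is the same as that of $\bW_N$. If $a_N=\sqrt N$, the limit is the zero-mean Gaussian process determined by (\ref{sigma}). In the latter case DA holds if and only if $\cF/\pi:=\{f/\pi:f\in\cF\}$ is $Q$-Donsker, DA implies E1, and E2 is equivalent to $PF^2<\infty$.
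\end{thm}

\begin{proof}
\emph{Part (i).} By Lemma \ref{tight}, convergence of either sequence implies R, and under R both sequences are asymptotically tight. If $a_N/\sqrt N\to\infty$, Lemma \ref{margB}(i) gives $Ee^{\ii\bH_Ng}-Ee^{\ii\bW_Ng}\to0$, so the two sequences converge together and have the same limit. If $a_N=\sqrt N$, the marginals of both converge under R, by Lemma \ref{margA} and the classical central limit theorem. In this case DA is thus equivalent to R.

Let $e(m)$ be the expected seminorm of the Rademacher sum for $\cF/\pi$ over $m$ independent observations from $Q$. Then $E\phi([N])=Ee(K)$, with $K$ binomial with parameters $N$ and $\alpha$. Hence $e(\lfloor\alpha N/2\rfloor)/2\le E\phi([N])\le e(N)$ for large $N$. Since $Q(F/\pi)=PF/\alpha<\infty$, Remark \ref{donsker} shows that for $a_N=\sqrt N$ condition R is equivalent to the $Q$-Donsker property of $\cF/\pi$.

\emph{Sufficiency in (ii) and (iii).} Use the bound in W3. Its middle term goes to zero in the required sense by Lemma \ref{margA} or Lemma \ref{margB}(ii). Its last term is small for fine partitions because $\bH$ is tight. By Lemma \ref{tight}(i), its first term is eventually at most $32\phi_\cP([N])/a_N$. The upper limit of the expectation of this quantity is $32M_\cP$, and under E2 its almost sure upper limit is at most $128M_\cP$ by Lemma \ref{asbound}. Both claims now follow from R. For $a_N=\sqrt N$ the proof of opCWC has not used E1, so the next step also shows that DA implies E1 in that case.

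\emph{Necessity in (ii).} By W2 and part (i), opCWC implies DA and R. It will first be shown that
\begin{equation}\label{onef}
NP\{|f|>\epsilon a_N\}\to0\quad\text{for every }f\in\cF\text{ and }\epsilon>0.
\end{equation}
For $a_N=\sqrt N$ this follows from $Pf^2<\infty$ (Lemma \ref{margA}). Otherwise put $\chi_N(t):=\chi(\pi_1,tf(Z_1)/(\pi_1a_N))$ and $h(t):=Ee^{\ii t\bH f}$, and choose $t_0>0$ such that $h$ has no zero in $[0,t_0]$. By opCWC and Lemma \ref{margB}(i), the product of $N$ independent copies of $\chi_N(t)$ tends to the constant $h(t)$ in probability. Therefore $|E\chi_N(t)|^{2N}$ and $(E|\chi_N(t)|^2)^N$ both tend to $|h(t)|^2$. Taking their ratio shows that $N\Var\chi_N(t)\to0$ for $t\in[0,t_0]$. By (\ref{chi}) and (\ref{Psi}), $NE|\chi_N(t)-1|\le C$ uniformly on this interval, so dominated convergence gives
\[NE\int_0^{t_0}|\chi_N(t)-1|^2dt\to0.\]
On the event $\{\pi_1\le1-\kappa,\ |f(Z_1)|>\epsilon a_N\}$, both possible values of $(B_1/\pi_1-1)f(Z_1)/a_N$ have modulus at least $\kappa\epsilon$. On this event, then,
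\[\frac1{t_0}\int_0^{t_0}(1-\operatorname{Re}\chi_N(t))\,dt\ge\inf_{u\ge\kappa\epsilon t_0}\Big(1-\frac{\sin u}u\Big)>0,\]
and so its probability is $o(1/N)$. The part where $\pi_1>1-\kappa$ is covered by the moment condition in T. This proves (\ref{onef}).

If $f_1,\dots,f_r$ represent the cells of $\cP$, then (\ref{single}) and monotonicity give
\[\max_{i\le N}F_i\le\phi_\cP([N])+\max_{j\le r}\max_{i\le N}|f_j(Z_i)|.\]
By R and (\ref{onef}), $\max_{i\le N}F_i/a_N\to0$ in probability, which implies E1.

\emph{Necessity in (iii).} Assume oasCWC, so that DA and R hold, and suppose that E2 fails. For $K>0$ define
\[\Gamma_N:=\{F_N>Ka_N,\ \pi_N\le1-\kappa\},\qquad\Lambda_N:=\{\phi_\cF([N-1])\le(2M_\cF+1)a_N\}.\]
By T and the comment after Lemma \ref{tail}, the independent events $\Gamma_N$ satisfy $\sum_NP(\Gamma_N)=\infty$. By Markov's inequality $P(\Lambda_N)\ge1/2$ for large $N$, and $\Lambda_N$ is independent of $(Z_j)_{j\ge N}$. Decomposing according to the last index in $[N_1,N_2]$ at which $\Gamma_N$ occurs gives, for large $N_1$,
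\[P\Big(\bigcup_{N=N_1}^{N_2}\Gamma_N\cap\Lambda_N\Big)\ge\frac12P\Big(\bigcup_{N=N_1}^{N_2}\Gamma_N\Big)\to\frac12\quad\text{as }N_2\to\infty.\]
Thus, with probability at least $1/2$, $\Gamma_N\cap\Lambda_N$ occurs infinitely often. For such $N$, once large enough, the contribution of unit $N$ to $\bH_N$ has norm at least $\kappa K/2$ whether or not this unit is sampled. By Lemma \ref{tight}(i), the contribution of the other units has expected norm at most $32(2M_\cF+1)$ under the design. Hence
\[P_d\{\|\bH_N\|_\cF\ge\kappa K/4\}\ge1-\frac{128(2M_\cF+1)}{\kappa K}.\]
On the other hand, oasCWC implies that almost surely the upper limit of the left side is at most $P\{\|\bH\|_\cF\ge\kappa K/4-1\}$. For large $K$ this is a contradiction.
\end{proof}

\begin{cor}\label{entropy}
Assume B0. Let the countable class $\cF$ satisfy the uniform entropy condition (2.5.1) of \cite{vdVW} for a measurable envelope $\overline F$ with $P(\overline F^2/\pi)<\infty$. Then $\{\bG_N'\}$ satisfies oasCWC. If instead $P\overline F^2<\infty$ and $P(\overline F^2/\pi)=\infty$, even unconditional convergence fails for the class $\{\overline F\}$.
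\end{cor}

\begin{proof}
The entropy condition is preserved when the class and its envelope are multiplied by a fixed nonnegative function. Theorem 2.5.2 in \cite{vdVW} therefore gives T. It also gives the $Q$-Donsker property of $\cF/\pi$, because $Q(\overline F/\pi)^2=P(\overline F^2/\pi)/\alpha$. In the second case F0 and T hold, but $\overline F/\pi$ is not square integrable under $Q$. Both claims follow from Theorem \ref{main}.
\end{proof}

\section{The case of H\'ajek empirical processes}\label{hajek}

Let $\widehat N:=\sum_iS_{i,N}/\pi_{i,N}$. The \textbf{H\'ajek empirical process} (henceforth \textbf{HEP}) is
\[\bG_N''f:=\sqrt N\Big(\frac1{\widehat N}\sum_{i=1}^N\frac{S_{i,N}}{\pi_{i,N}}f(Z_i)-\frac1N\sum_{i=1}^Nf(Z_i)\Big).\]
With $\Delta_N:=\widehat N/N-1$ and $\bG_Nf:=N^{-1/2}\sum_{i\le N}(f(Z_i)-Pf)$, it satisfies
\begin{equation}\label{identity}
(1+\Delta_N)\bG_N''f=\bG_N'(f-Pf)-\Delta_N\bG_Nf.
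\end{equation}
The hypotheses of Theorem 10 in \cite{P} imply $P\pi^{-2}<\infty$. The next theorem shows what is really needed of the size variable.

\begin{thm}\label{HEP}
Assume B0. Let $\cF$ be a countable $P$-Donsker class with $PF^2<\infty$ which contains a function of positive variance. Then
\begin{itemize}
\item[(i)] unconditional convergence of $\{\bG_N''\}$ to a tight limit and opCWC are each equivalent to the $Q$-Donsker property of $\{(f-Pf)/\pi:f\in\cF\}$;
\item[(ii)] oasCWC holds if and only if, in addition,
\begin{itemize}
\item[\textbf{L})] $P\{w(X_1)\le t\}\sqrt{\log\log(1/t)}\to0$ as $t\downarrow0$.
\end{itemize}
\end{itemize}
The limit is the same as that of $f\mapsto\bG_N'(f-Pf)$.
\end{thm}

\begin{proof}
Let $G$ be the distribution function of $\pi_1$, and let $G_N$ be the empirical distribution function of $\pi_1,\dots,\pi_N$. Condition L is equivalent to $G(t)\sqrt{\log\log(1/t)}\to0$. By the Dvoretzky-Kiefer-Wolfowitz inequality, $\sup|G_N-G|=O(N^{-1/4})$ almost surely. Write $\Delta_N=\Delta_N^-(t)+\Delta_N^+(t)$, where the two terms collect the units with $\pi_i\le t$ and $\pi_i>t$. By (\ref{ratio}) and Lemma \ref{sym}(ii), for large $N$,
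\begin{equation}\label{split}
E_d|\Delta_N^-(t)|\le2G_N(t),\qquad E_d\Delta_N^+(t)^2\le\frac4{N^2}\sum_{i\le N}\frac{I(\pi_i>t)}{\pi_i}.
\end{equation}
The choice $t=N^{-1/2}$ gives
\begin{equation}\label{Delta}
E_d|\Delta_N|\le2G(N^{-1/2})+O(N^{-1/4})\to0\quad\text{almost surely.}
\end{equation}
Moreover, $\|\bG_N\|_\cF$ is bounded in probability. By (\ref{identity}), if either $\bG_N''$ or $f\mapsto\bG_N'(f-Pf)$ converges weakly, the norm of their difference tends to zero in probability. The centered class has a square integrable envelope, and it satisfies T by Remark \ref{donsker} and the contraction principle. Part (i) thus follows from Theorem \ref{main} and W2. That theorem also shows that, under the condition in (i), the process $f\mapsto\bG_N'(f-Pf)$ satisfies oasCWC. This condition will be assumed from now on.

For a Donsker class with square integrable envelope, the law of the iterated logarithm gives $\|\bG_N\|_\cF=O(\sqrt{\log\log N})$ almost surely \cite{DP}. Under L, (\ref{Delta}) then yields $\|\bG_N\|_\cF E_d|\Delta_N|\to0$ almost surely, and oasCWC follows from (\ref{identity}).

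Now suppose that L fails. Then there are $c>0$ and integers $K_j\to\infty$ such that $G(2^{-k})\ge c/\sqrt{\log K_j}$ for all $k\le K_j$. Put $\nu_k:=2^{-k}P[\pi^{-1}I(\pi>2^{-k})]$. Summing the geometric series shows that $\sum_k\nu_k\le2$. For large $j$ the set
\[\mathcal K_j:=\{k:K_j/2\le k\le K_j,\ \nu_k\le K_j^{-1/2}\}\]
has therefore at least $K_j/3$ elements.

Let $f\in\cF$ have variance $s^2>0$. By Strassen's invariance principle \cite{Strassen}, on a suitable probability space $\bG_Nf=sW(N)/\sqrt N+o(\sqrt{\log\log N})$ almost surely, where $W$ is a Brownian motion. The standard normal variables $2^{-k/2}W(2^k)$ have pairwise correlations at most $2^{-1/2}$. By Slepian's inequality, their maximum over $\mathcal K_j$ is stochastically at least as large as the maximum of equally many variables with all correlations equal to $2^{-1/2}$. The latter is asymptotic in probability to $\{(2-\sqrt2)\log K_j\}^{1/2}$. Consequently
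\[P\Big\{\max_{k\in\mathcal K_j}\bG_{2^k}f\ge\frac s2\sqrt{\log K_j}\Big\}\to1.\]
For almost every sequence $Z_1,Z_2,\dots$ there are thus infinitely many $j$, and corresponding $N=2^k$ with $k\in\mathcal K_j$, such that
\begin{equation}\label{shift}
G(1/N)\,\bG_Nf\ge cs/2.
\end{equation}

Consider these values of $N$. The design probability that some unit with $\pi_i\le1/N$ is sampled is at most $2G_N(1/N)\to0$. If none is sampled, then $\Delta_N^-(1/N)=-G_N(1/N)$. The variables $(N\pi_i)^{-1}I(\pi_i>1/N)$ lie in $[0,1]$ and have mean $\nu_k$. By Hoeffding's inequality, almost surely their average is at most $\nu_k+N^{-1/4}$ for all large $k$. Hence (\ref{split}) gives $\Delta_N+G(1/N)=O_{P_d}(K_j^{-1/4})$. Since $\bG_Nf=O(\sqrt{\log K_j})$, identity (\ref{identity}) becomes
\[(1+\Delta_N)\bG_N''f=\bG_N'(f-Pf)+G(1/N)\,\bG_Nf+o_{P_d}(1).\]
The design law of the first term on the right converges to the limit law found in part (i). The second term is fixed under the design and satisfies (\ref{shift}). So the design law of $\bG_N''f$ does not converge to that limit law, which is the only possible one, and oasCWC fails.
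\end{proof}

\begin{rem}
Condition L is relevant even for one bounded function. Let $X_1$ be uniform on $(0,1)$, let $w(x):=\exp(-\exp(x^{-r}))$ with $r>0$, let $Y_1=\pm w(X_1)$ with an independent fair sign, and let $\cF$ consist of $f(y,x)=y$. Then $Pf=0$, $f/\pi$ is bounded, and $P\{w(X_1)\le t\}=(\log\log(1/t))^{-1/r}$ for small $t$. The HTEP satisfies oasCWC for every $r$, whereas the HEP does so if and only if $r<2$.
\end{rem}

\section{Examples}\label{examples}

\subsection{The power of the size variable in the envelope condition}

Let $0<m_k\le1/k$ for $k\ge16$. Let $Y_1=X_1$ take the value $k\ge16$ with probability $4^{-k}m_k\log k$, and the value $0$ otherwise. Put $w(k):=1/\log k$, $w(0):=1/2$ and $\alpha:=Ew(X_1)$, so that $\pi=w\le1/2$ and T is void. Let $\cF$ consist of the functions $f_k(y):=2^kw(k)I(y=k)$, $k\ge16$. Their supports are disjoint, so $\cF$ satisfies the uniform entropy condition. Moreover $PF<\infty$ and
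\[P(F^2w^r)=\sum_km_k(\log k)^{-1-r},\quad r\in\mathbb R.\]

To verify R for $a_N=\sqrt N$, put $T_k:=N^{-1/2}\sum_{i\le N}\varepsilon_iB_if_k(Y_i)/\pi_i$. Since $P\{B_1=1,Y_1=k\}=4^{-k}m_k$,
\[ET_k^4\le3m_k^2+4^km_k/N\quad\text{and}\quad E|T_k|\le\sqrt N\,2^{-k}m_k.\]
Using the first bound for $4^k\le N$ and the second for $4^k>N$ gives
\[E\sup_{k>K}|T_k|\le(5/K)^{1/4}+2/K\quad\text{for every }N.\]
Partitions into $\{f_k:k>K\}$ and singletons show that R holds. Hence $\{\bG_N'\}$ satisfies opCWC, and Theorem \ref{main} gives the following.
\begin{itemize}
\item If $m_k=1/(k(\log\log k)^2)$, oasCWC holds, although $P(F^2w^{-r})=\infty$ for every $r>0$.
\item If $m_k=1/k$, oasCWC fails, although $P(F^2w^r)<\infty$ for every $r>0$.
\end{itemize}

\subsection{Distribution functions}

Let $Y_1$ be real with a continuous distribution function $F_Y$, and let $\cF$ consist of the functions $f_t(y):=I(y\le t)$, $t\in\mathbb Q\cup\{\infty\}$. Conditions F0, T, E1 and E2 hold, so the three kinds of convergence coincide. Put $m(t):=P[\pi^{-1}I(\pi\ge t)]$.

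\begin{thm}\label{cdf}
Assume B0 and consider the class just defined.
\begin{itemize}
\item[(i)] $\{\bG_N'\}$ converges if and only if $E[1/w(X_1)]<\infty$.
\item[(ii)] If $\{\bH_N\}$ has a tight limit other than zero for some norming constants which satisfy N0, then $m$ is slowly varying at zero.
\item[(iii)] Let $m$ be slowly varying and unbounded, and let $Y_1$ be independent of $X_1$. Then there are norming constants which satisfy N0 and $Nm(1/a_N)/a_N^2\to1$. With these, oasCWC holds with limit $f_t\mapsto W(F_Y(t))$, where $W$ is a Brownian motion.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) is Corollary \ref{entropy} with $\overline F=f_\infty=1$. In (ii) it may be assumed that $m$ is unbounded, since otherwise it has a positive finite limit. By (i), only $a_N/\sqrt N\to\infty$ then needs to be considered, and by Theorem \ref{main} it suffices to study
\[\bW_Nf_t=\frac1{a_N}\sum_{i\le N}\xi_iI(Y_i\le t),\qquad\xi_i:=B_i/\pi_i-1.\]
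Note that $E\xi_1=0$ and $E\xi_1^2I(|\xi_1|\le x)=m(1/(x+1))+O(1)$. By Section XVII.5 in \cite{Feller}, $\xi_1$ is in the domain of attraction of the normal law if and only if $m$ is slowly varying. The norming constants can then be chosen as in (iii).

For (ii), fix a finite partition $\cP$. All but countably many real numbers are two-sided limit points of the indices $t$ of some cell. Almost surely the $Y_i$ are distinct points of this kind, so $\max_{i\le N}|\xi_i|\le a_N\|\bW_N\|_\cP$. Asymptotic tightness thus implies $NP\{|\xi_1|>a_N\}\to0$. Lemma \ref{tail} and a Taylor expansion give
\[Ee^{\ii u\bW_Nf_t}=e^{-u^2s_N^2(t)/2}+o(1),\qquad s_N^2(t):=\frac N{a_N^2}E\xi_1^2I(|\xi_1|\le a_N,Y_1\le t).\]
Each coordinate of the limit is therefore normal with mean zero, and its variance is largest for $t=\infty$. If the limit is not zero, $a_N^{-1}\sum_{i\le N}\xi_i$ has a nondegenerate normal limit, so $m$ is slowly varying.

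In (iii), by independence, $\bW_N$ has the law of the partial sum process of the $\xi_i/a_N$ evaluated at the number of $Y_i$ not exceeding $t$. The invariance principle for the domain of attraction of the normal law \cite{Skorokhod} and the Glivenko-Cantelli theorem give DA with the stated limit.
\end{proof}

As an illustration, let $w(X_1)$ have the gamma distribution with shape $b$ and unit scale. The theorems in \cite{P} apply to the distribution function only for $b>2$, while the exact range for the norming $\sqrt N$ is $b>1$. For $b=1$ one has $m(t)\sim\lambda^{-1}\log(1/t)$, and for an independent study variable part (iii) applies with $a_N^2=N\log(N+1)/(2\lambda)$. For $b<1$ the function $m$ is not slowly varying, so no norming which satisfies N0 gives a nonzero tight limit.

In the last case single estimators can still converge. Indeed $\xi_1\ge-1$, and $P\{\xi_1>x\}$ is asymptotic to a multiple of $x^{-1-b}$. Theorem \ref{main} with $\cF=\{1\}$ shows that, for almost every population sequence, the design law of $N^{-1/(1+b)}(\widehat N-N)$ converges to a stable law of index $1+b$. By contrast, let $w$ be constant and let $\cF=\{f\}$, with $f(Z_1)$ symmetric stable of index $1+b$. With the same norming DA holds and E1 fails, so there is unconditional convergence but not opCWC.

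\end{document}
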